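\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sgn}{\mathrm{sgn}}

\begin{document}

\title{An Exponential Lower Bound for the Hybrid\\ Sparse Group Fused Lasso Algorithm\\ \smallskip \Large Identity Design, Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent The hybrid algorithm of Degras (2019) for the sparse group fused lasso alternates between optimizing over a segmentation and leaving it by a steepest subgradient step. Its convergence proof uses the fact that a series of length $T$ has only $2^{T-1}$ segmentations. We show that an exponential count cannot be avoided. Started at zero, with subproblems solved exactly, the algorithm takes $2^{\Omega(T)}$ subgradient steps on certain signals in $\R^7$ with identity design and unit weights. This holds for any prescribed positive regularization parameters and for every sweep order. The bound concerns finding the exact solution or its change points, not reaching a fixed accuracy. For the variant that minimizes exactly over the new segmentation after each subgradient step, we trace the behavior to the lasso penalty. That variant obeys the same lower bound, but without the lasso penalty it stops after $O(\kappa KT^2\log(\kappa T))$ steps, where $\kappa$ is the condition number of the loss and $K$ is the number of segments of the solution. For ill-conditioned designs, the lower bound holds without the lasso penalty as well.
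\end{abstract}

\section{Introduction}

Model segmentation divides a time series into intervals on each of which a single regression model applies. For responses $y_t\in\R^d$ and predictors $X_t\in\R^{d\times p}$, \citet{Degras2019} proposed to do this with the \emph{sparse group fused lasso} (SGFL):
\begin{equation}\label{objective}
\min_{\beta\in\R^{pT}}F(\beta):=\frac12\sum_{t=1}^T\|y_t-X_t\beta_t\|^2+\lambda_1\sum_{t=1}^T\|\beta_t\|_1+\lambda_2\sum_{t=1}^{T-1}w_t\|\beta_{t+1}-\beta_t\| .
\end{equation}
Here $\|\cdot\|$ is the Euclidean norm and the weights $w_t$ are positive. The same paper develops a \emph{hybrid algorithm} for \eqref{objective}. Its iterates are exactly piecewise constant, so it outputs a segmentation without any rounding. It optimizes over the current segmentation and, if the result is not optimal, moves away along the subgradient of minimal norm.

The proof of global convergence (Theorem 2 there) argues that a segmentation, once exhausted, is never visited again. This bounds the number of subgradient steps by $2^{T-1}$. Since the algorithm is fast in experiments, one might expect a polynomial bound, at least for signal approximation ($X_t=I_p$) in fixed dimension. We show that no such bound exists.

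\subsection*{Related work}

\paragraph{Active set methods for total variation.}
The local moves of the hybrid algorithm extend the descent and fusion cycles of \citet{Friedman2007}. Active set strategies for the group fused lasso ($\lambda_1=0$, $X_t=I_p$) appear in \citet{Bleakley2011} and \citet{Wytock2014}. Cut pursuit \citep{Landrieu2017} likewise alternates between splitting a partition and solving a reduced problem, and its finite termination is also proved by counting partitions. We know of no earlier lower bound for the hybrid algorithm.

\paragraph{Exponential lower bounds.}
Starting with \citet{Klee1972}, many pivoting methods have been shown to be exponential. \citet{DeLoera2017} did this for Wolfe's minimum-norm-point method with one insertion rule. \citet{Disser2026} cover many other rules and the Lawson--Hanson algorithm for nonnegative least squares. See also \citet{Bach2025} for the active set method over polytopes and \citet{Mairal2012} for the lasso path. These constructions choose the matrix of the problem. In our main example the design, the weights, the dimension $p$ and both regularization parameters are fixed in advance, and only the signal is chosen.

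The hybrid algorithm can also create many change points in one step. Lower bounds against methods that make many simultaneous changes were obtained by \citet{Schurr2005} for abstract cubes, by \citet{Friedmann2009} for strategy improvement, and by \citet{Fearnley2010} for policy iteration. From the last two works we borrow the idea of a binary counter whose high bits are kept waiting by small, useless improvements. Our way of resetting the low bits is a reflection in the style of Klee and Minty.

\paragraph{Finite termination.}
Bounds on the time to identify an active set often depend on a nondegeneracy margin \citep{Nutini2017}. \citet{Fujishige2022} avoid margins for box-constrained least squares by combining geometric convergence with a proximity estimate. Our upper bound follows that scheme, with estimates adapted to the nonpolyhedral penalty in \eqref{objective}.

\subsection*{Contributions and organization of the paper}

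All results concern the algorithm with exactly solved subproblems.

\begin{enumerate}
\item For any $\lambda_1,\lambda_2>0$, $p\ge7$ and $n\ge 1$, we construct a signal of length $T=21n+1$ on which the algorithm, with $X_t=I_p$, $w_t=1$ and starting point zero, takes exactly $2^{n+1}-2$ subgradient steps (Theorem \ref{thm:lower}). The count is the same for all sweep orders. The data have polynomial bit length.

\item For $\lambda_1=0$ and a loss with condition number $\kappa$, we prove a bound polynomial in $T$ and $\kappa$, provided each subgradient step is followed by exact minimization over the new segmentation (Theorem \ref{thm:upper}). The bound does not depend on $p$, the weights or any margin.

\item The lower bound covers this variant too, and it also holds for $\lambda_1=0$ with ill-conditioned diagonal designs. Thus Theorem \ref{thm:upper} extends to no $\lambda_1>0$, and its bound cannot be replaced by a polynomial in $T$ and $\log\kappa$.
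\end{enumerate}

Section \ref{sec:overview} describes the algorithm and the idea of the construction. Section \ref{sec:details} gives the construction and states the theorems. Section \ref{sec:discussion} discusses their scope. The proofs are in Appendices \ref{app:counter}--\ref{app:upper}.

\section{Algorithm and construction overview}\label{sec:overview}

\subsection{Runs of the hybrid algorithm}

\emph{Edge} $t$ joins times $t$ and $t+1$, and $\delta_t=(D\beta)_t=\beta_{t+1}-\beta_t$ is its increment. The edge is \emph{open} (a change point) if $\delta_t\ne0$ and \emph{closed} otherwise. The open edges cut the time range into \emph{fusion chains}. We call $\beta$ \emph{segment-optimal} if it minimizes $F$ over all vectors whose open edges are among those of $\beta$. The algorithm uses four moves, which correspond to Steps 1--4 of \citet{Degras2019}.

\begin{description}
\item[Block move.] Minimize $F$ over one block $\beta_t$.
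\item[Chain move.] Take one fusion chain or two adjacent ones and minimize $F$ over a common value for their blocks. The result may be accepted only if $F$ does not increase.
\item[Segment move.] Pass to a segment-optimal vector without opening an edge or increasing $F$. An example is minimization over the current segmentation.
\item[Subgradient step.] Find the element $g$ of $\partial F(\beta)$ of minimal norm. Stop if $g=0$. Otherwise minimize $F$ along the ray $\beta-\alpha g$, $\alpha>0$.
\end{description}

A \emph{run} begins with one block move at each time $t$, in any order. Before each computation of $g$, it makes an arbitrary finite sequence of block, chain and segment moves that ends with a segment move. We write $\beta^{(0)},\beta^{(1)},\ldots$ for the segment-optimal vectors at which $g$ is computed, and we count the subgradient steps with $g\neq0$. This definition allows any sweep pattern and any rule for ending the inner loops. A run is \emph{corrective} if each subgradient step is immediately followed by minimization of $F$ over the segmentation it has produced.

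\subsection{Construction strategy}

The construction has two parts. The first is a banded least squares problem with sign constraints that behaves as a binary counter. Its state advances by one even if all violated variables are released together. This problem is very ill-conditioned.

The second part reproduces that problem inside an SGFL with identity design. Suppose a jump has small length $\eps$. A displacement $b$ orthogonal to the jump raises its norm by about $\|b\|^2/(2\eps)$, so the jump acts as a stiff spring. Springs alone are harmless, because they can be relaxed by translating whole chains. The lasso penalty prevents this, since it can hold selected coordinates at zero. The springs between two such points then produce the square of a prescribed affine function of the other jumps in between. Each coordinate of $\beta_t$ carries many rows of the least squares problem, one after another, which keeps $p$ bounded.

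\section{Construction details}\label{sec:details}

\subsection{A binary counter}

The counter has levels $k=1,\ldots,n$. Level $k$ has three \emph{constrained} variables $z_k^+,z_k^-,a_k\ge0$ and one \emph{free} variable $s_k\in\R$. We list them in this order, level by level, in a vector $x\in\R^{4n}$. Put $b_k=z_k^++z_k^-$, with $b_{n+1}=0$ and $s_0=0$, and define
\begin{align*}
h_k^\pm&=z_k^\pm\mp(1-2b_{k+1}),\\
r_k&=s_k-5s_{k-1}+1+a_k-\tfrac12\eta^{-2k}b_k,\\
q_k&=s_k-s_{k-1}-1+b_k,
\end{align*}
where $\eta>0$ is small. The objective is
\begin{equation}\label{counter}
f(x)=\frac12\sum_{k=1}^n\Big[\eta^{-k}\big((h_k^+)^2+(h_k^-)^2\big)+\eta^k\big(r_k^2+q_k^2\big)\Big]=\frac12\|Ax-c\|^2 .
\end{equation}
The square matrix $A$ is invertible. Indeed, the residuals determine the $z_k^\pm$ by downward induction, then the $s_k$ by upward induction, and then the $a_k$. We write $A_j$ for column $j$ of $A$.

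The \emph{support} of a feasible $x$ is the set of its positive constrained variables. We call $x$ \emph{basic} if $\partial_jf(x)=0$ for all free variables and all variables in the support. A constrained variable is \emph{violated} at a basic point if $\partial_jf(x)<0$. Let $N^*=2^{n+1}-2$.

\begin{lemma}\label{lem:counter}
Let $\eta=2^{-Cn}$, where $C$ is a sufficiently large absolute constant. There are basic points $x^{(0)},\ldots,x^{(N^*)}$ and numbers $\gamma_N\in[\eta^{n/2},1]$ with the following properties.
\begin{enumerate}
\item[(a)] The support of $x^{(0)}$ is empty, and no variable is violated at $x^{(N^*)}$. At each $x^{(N)}$, all constrained variables outside the support satisfy $|\partial_jf|\ge\eta^n/2$.
\item[(b)] For $N<N^*$, some violated variable satisfies $-\partial_jf(x^{(N)})\ge\gamma_N\|A_j\|$.
\item[(c)] For $N<N^*$, let $U_N$ consist of the support and the violated variables of $x^{(N)}$. If a basic point $\tilde x$ has support in $U_N$ and $f(\tilde x)\le f(x^{(N)})-\gamma_N^2/200$, then $\tilde x=x^{(N+1)}$.
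\item[(d)] For $N<2^n$, we have $0.499\le\eta^n\big(f(x^{(N)})-f(x^{(N^*)})\big)\le0.501$.
\end{enumerate}
\end{lemma}

The proof is in Appendix \ref{app:counter}. From now on $\eta$ has this value.

\subsection{From the counter to a signal}\label{sec:signal}

Dividing $y$ and $\beta$ by $\lambda_2$ reduces \eqref{objective} to the case $\lambda_2=1$ with lasso parameter $\lambda=\lambda_1/\lambda_2$. We take $w_t=1$ and $d=p\ge7$. The coordinates of $\R^p$ are numbered $0,\ldots,p-1$, with $e_0$ the first basis vector. Coordinates $1,\ldots,p-1$ are called \emph{wires}.

\paragraph{Assigning rows to wires.}
The \emph{span} of a row of $A$ is the interval from its first to its last nonzero column. The rows $h_k^\pm$ end no later than column $z_{k+1}^-$, and the rows $r_k,q_k$ lie between columns $s_{k-1}$ and $s_k$. Hence each column belongs to at most six spans. Greedy coloring of intervals assigns the rows to wires so that the spans on each wire are disjoint. We add zero rows to $A$ and $c$, each given a span of one column, until the spans on each wire partition the columns. Let $\ell(i,j)$ be the row on wire $i$ whose span contains column $j$.

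\paragraph{Time axis.}
The time points are arranged as
\[
\text{station }0,\ \text{cell }1,\ \text{station }1,\ \ldots,\ \text{cell }4n,\ \text{station }4n .
\]
A station is a single point. Cell $j$ has four points if $x_j$ is constrained and five if $x_j$ is free, so $T=21n+1$. The stations and the middle points of the free cells are called \emph{spikes}. There are three kinds of edges.
\begin{itemize}
\item A \emph{spring} is an edge incident to a spike.
\item A \emph{gate} is the middle edge of a constrained cell. We identify it with its variable.
\item A \emph{link} joins the first two or the last two points of a cell.
\end{itemize}
Each non-spike point is incident to exactly one link. All edges between stations $j-1$ and $j$ are said to belong to cell $j$. If a row on wire $i$ has span $[j_1,j_2]$, we say that wire $i$ is \emph{pinned} at stations $j_1-1$ and $j_2$.

Let $\nu_\ell\le14$ be the number of springs in the cells of the span of row $\ell$. Define $M_j\in\R^p$ by
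\[
M_{j,0}=0,\qquad M_{j,i}=\sqrt{\nu_\ell}\,A_{\ell j}\quad\text{with }\ell=\ell(i,j),
\]
and let $\bar M_j=M_j/\|M_j\|$. Note that $\|M_j\|\le4\|A_j\|$. Set $\sigma_t=e_0$ at stations, $\sigma_t=\bar M_j$ at the spike of a free cell $j$, and $\sigma_t=0$ elsewhere.

\paragraph{Model configurations.}
Let $B$ be a large number. For each row $\ell$, with wire $i$ and span $[j_1,j_2]$, put $\rho_{t,i}=B$ on the edge leaving station $j_1-1$ and $\rho_{t,i}=-B-\sqrt{\nu_\ell}\,c_\ell$ on the edge entering station $j_2$. All other entries of the vectors $\rho_t\in\R^p$ are zero.

For $x\in\R^{4n}$, define the \emph{force} in cell $j$ by $\varphi^j_0(x)=0$ and $\varphi^j_i(x)=-(Ax-c)_\ell/\sqrt{\nu_\ell}$, where $\ell=\ell(i,j)$. Then
\begin{equation}\label{force}
\frac12\sum_j\ \sum_{\text{springs of cell }j}\|\varphi^j(x)\|^2=f(x),\qquad \bar M_j'\varphi^j(x)=-\frac{\partial_jf(x)}{\|M_j\|}.
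\end{equation}
Define $\xi(x)\in\R^{pT}$ by $\xi_1=0$ and the following increments. In cell $j$, use $\rho_t+\varphi^j(x)$ on springs and zero on the other edges. Then add $x_jM_j$ on the gate if the cell is constrained, or on the spring entering its spike if it is free.

The increments on wire $i$ sum to zero over each of its spans, so all pinned entries of $\xi(x)$ vanish. Every other wire entry equals $B$ plus a quantity independent of $B$. We fix $B$ so that these entries are at least $2$ for every basic $x$. Since basic points satisfy $f(x)\le f(0)$, we can take $B=2^{O(n^2)}$.

\paragraph{Data.}
Let $\eps>0$ be small. We prescribe reference subgradients for the two penalties:
\[
\bar v_t=\begin{cases}\dfrac{\sigma_{t+1}-\sigma_t+\eps\rho_t}{\|\sigma_{t+1}-\sigma_t+\eps\rho_t\|}&\text{on springs},\\[2mm] \bar M_j&\text{on gate }j,\\ 0&\text{on links},\end{cases}
\qquad
\bar u_{t,i}=\begin{cases}\sigma_{t,0}&\text{if }i=0,\\ 0&\text{if wire $i$ is pinned at }t,\\ -1&\text{if }\sigma_{t,i}<0,\\ 1&\text{otherwise},\end{cases}
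\]
and $\bar v_0=\bar v_T=0$. If $\lambda>0$, let $X_t=I_p$. If $\lambda=0$, let $X_t$ be diagonal with entry $1/\eps$ on the wires pinned at $t$ and entry $1$ elsewhere. Write $H_t=X_t'X_t$, let $H$ be the block diagonal matrix with these blocks, and put $\|b\|_H^2=b'Hb$. Choose any $\beta^\circ$ with $\|\beta^\circ-\eps\sigma\|_H\le\eps^3$ and define $y$ by
\begin{equation}\label{data}
X_t'y_t=H_t\beta_t^\circ+\lambda\bar u_t+\bar v_{t-1}-\bar v_t .
\end{equation}
The resulting vectors $y$ fill a ball of radius $\eps^3$. Summation by parts shows that $F$ differs by a constant from
\begin{equation}\label{G}
G(\beta)=\frac12\|\beta-\beta^\circ\|_H^2+\lambda\sum_{t=1}^T\big(\|\beta_t\|_1-\bar u_t'\beta_t\big)+\sum_{t=1}^{T-1}\big(\|\delta_t\|-\bar v_t'\delta_t\big),
\end{equation}
in which every term is nonnegative.

\subsection{Main results}

\begin{theorem}\label{thm:lower}
Fix $d=p\ge7$, $\lambda_1\ge0$ and $\lambda_2>0$. For $n\ge1$, let $T=21n+1$ and $w_t=1$. There are data $(X_t,y_t)$ with rational entries of $O(T^2)$ bits, where $X_t=I_p$ if $\lambda_1>0$ and $X_t$ is diagonal and invertible if $\lambda_1=0$, such that every run started at $\beta=0$ has the following properties.
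\begin{enumerate}
\item[(i)] It takes exactly $2^{n+1}-2$ subgradient steps.
\item[(ii)] Every iterate before the last subgradient step lacks a change point of the minimizer of $F$.
\item[(iii)] For all $N<2^n$, \ $F(\beta^{(N)})-\min F\ge0.99\,\big(F(\beta^{(0)})-\min F\big)$.
\end{enumerate}
\end{theorem}

The proof, in Appendix \ref{app:lower}, shows that the open gates of $\beta^{(N)}$ are the support of $x^{(N)}$. The next result is proved in Appendix \ref{app:upper}.

\begin{theorem}\label{thm:upper}
Let $\lambda_1=0$. Suppose that $\mu I_p\preceq X_t'X_t\preceq LI_p$ for all $t$, with $\mu>0$, and put $\kappa=L/\mu$. From any starting point, every corrective run satisfies
\begin{equation}\label{contraction}
F(\beta^{(N+1)})-\min F\le\Big(1-\frac1{2\kappa T^2}\Big)\big(F(\beta^{(N)})-\min F\big).
\end{equation}
If the minimizer has $K$ segments, the run reaches it after at most
\[
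(K-1)\big(1+2\kappa T^2\log(\kappa KT^2)\big)
\]
subgradient steps.
\end{theorem}

\begin{remark}[Identity design]
For corrective runs with $X_t=I_p$ and $p\ge7$, the worst case is $O(T^3\log T)$ steps when $\lambda_1=0$ and exponential in $T$ for each $\lambda_1>0$. By (iii), the lasso penalty also rules out every contraction of the form \eqref{contraction} with a polynomial in place of $2\kappa T^2$.
\end{remark}

\section{Discussion}\label{sec:discussion}

The bound $2^{T-1}$ behind the convergence theorem of \citet{Degras2019} can be improved only by a constant factor in the exponent. This remains true when the loss has condition number one, the dimension is fixed, the weights are equal and the sweep order is random.

The examples have exponentially small jumps, and their objective gaps after the first sweep are exponentially small too. An implementation with a fixed tolerance would stop early with an excellent objective value. Theorem \ref{thm:lower} is therefore consistent with the reported speed of the method. It limits the guarantees available for exact segmentation and for the rate of convergence.

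\subsection*{Future lines of research}

\paragraph{Small dimension.} We have not tried to minimize the constants $7$ and $21$. The worst case for $p\le6$ remains open.

\paragraph{Runs that are not corrective.} The proof of Theorem \ref{thm:upper} uses the exact minimization after each subgradient step, because a small jump can make the line search itself very short. We do not know whether a polynomial bound holds for $\lambda_1=0$ and $X_t=I_p$ when chain moves come first.

\appendix

\section{Proof of Lemma \ref{lem:counter}}\label{app:counter}

In this appendix $o(1)$ denotes a quantity bounded by $2^{O(n)}\eta$, with an absolute constant in the exponent. Such quantities are as small as we need once $C$ is large. With $h_0^\pm=r_{n+1}=q_{n+1}=0$, differentiation gives
\begin{equation}\label{gradient}
\begin{split}
\partial f/\partial z_k^\pm&=\eta^{-k}\big[h_k^\pm-\tfrac12r_k+2\eta(h_{k-1}^+-h_{k-1}^-)+\eta^{2k}q_k\big],\\
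\partial f/\partial a_k&=\eta^kr_k,\\
\partial f/\partial s_k&=\eta^k\big[r_k+q_k-\eta(5r_{k+1}+q_{k+1})\big].
\end{split}
\end{equation}

\paragraph{Classification of basic points.}
Fix a support. Stationarity on that support is a linear system in the unknowns $(z_k^+,z_k^-,r_k,s_k)_{k\le n}$, with four equations per level:
\begin{itemize}
\item for each sign, the first bracket in \eqref{gradient} vanishes if $z_k^\pm$ is in the support, and $z_k^\pm=0$ otherwise;
\item the last bracket in \eqref{gradient} vanishes;
\item $r_k=0$ if $a_k$ is in the support, $r_k=s_k-5s_{k-1}+1$ if the support misses level $k$, and $b_k=2\eta^{2k}(s_k-5s_{k-1}+1-r_k)$ in the remaining case.
\end{itemize}
At $\eta=0$ this system has a unique solution. Given $b_{k+1}$, the first and third items determine $z_k^\pm$, and also $r_k$ when the support meets level $k$. The remaining unknowns then follow by upward induction. The matrix at $\eta=0$ has bounded half-integer entries and boundedly many nonzero entries per row. By Cramer's rule and Hadamard's inequality, its inverse has norm $2^{O(n)}$. The true coefficients differ by $O(\eta)$. Hence the true solution has size $2^{O(n)}$ and lies within $o(1)$ of the limit solution.

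We show by downward induction that each $b_k$ has limit $0$ or $1$ at a basic point. Call $z_k^+$ \emph{proper} if $b_{k+1}$ has limit $0$, and call $z_k^-$ proper if it has limit $1$. The other variable is \emph{improper}. In the limit, $h=z-1$ for the proper variable and $h=z+1$ for the improper one. If the improper variable shared the support with another variable of level $k$, the limit equations would give $r_k=0$ and give that variable the value $-1$, which is infeasible. Five cases remain. Their limit values, with $s=s_{k-1}$, are as follows.
\begin{center}
\begin{tabular}{llcccl}
\hline
Type&Support in level $k$&$b_k$&$r_k$&$s_k$&Variables in the support\\ \hline
off&empty&$0$&$1-2s$&$3s$&\\
on&$a_k$, proper $z$&$1$&$0$&$s$&$z=1+o(1)$, \ $a_k=\frac12\eta^{-2k}(1+o(1))$\\
primed&proper $z$&$0$&$-2$&$s+3$&$z=2\eta^{2k}(6-4s+o(1))$\\
idle&$a_k$&$0$&$0$&$s+1$&$a_k=4s-2+o(1)$\\
excluded&improper $z$&$0$&$2$&$s-1$&$z=2\eta^{2k}(-2-4s+o(1))$\\ \hline
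\end{tabular}
\end{center}
This completes the induction. Now read the table upward from $s_0=0$, using positivity in the last column. The limit of $s_k$ is zero below the first primed level and at least $3$ from that level on. Therefore the last case never occurs, and
\begin{equation}\label{priority}
\text{at most one level is primed, and an idle level can only occur above a primed level.}
\end{equation}
The types determine the support, and hence the basic point. Let $\mathrm{val}(x)$ be the sum of $2^{k-1}$ over the levels that are on.

\paragraph{The states of the counter.}
For $0\le Q<2^n$, let $x^{(2Q)}$ have value $Q$, with all levels on or off. For $Q<2^n-1$, let $k$ be its lowest off level, and obtain $x^{(2Q+1)}$ by priming level $k$. The table shows that the stationary points with these supports are feasible, so they are basic. Put $\gamma_{2Q}=\gamma_{2Q+1}=\eta^{k/2}$.

By \eqref{gradient}, at a level $m$ that is on, the improper variable has derivative $\eta^{-m}(1+o(1))$. At any other level, the derivatives for the proper variable, the improper variable and $a_m$ are
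\[
\eta^{-m}\big(-1-\tfrac12r_m+o(1)\big),\qquad\eta^{-m}\big(1-\tfrac12r_m+o(1)\big),\qquad\eta^mr_m .
\]
At $x^{(2Q)}$, the off levels have $r_m=1+o(1)$. So the violated variables are the proper variables of the off levels. At $x^{(2Q+1)}$, we have $r_k=-2+o(1)$, and the off levels all lie above $k$ and have $r_m\le-5+o(1)$. So the violated variables are $a_k$ and the $a_m$ of the off levels. These formulas prove (a).

The columns of $z_k^\pm$ have norm $\frac12\eta^{-3k/2}(1+o(1))$, and that of $a_k$ has norm $\eta^{k/2}$. For the violated variable of level $k$, the ratio $-\partial_jf/\|A_j\|$ is thus $(3+o(1))\eta^{k/2}$ or $(2+o(1))\eta^{k/2}$. This proves (b).

\paragraph{Comparing objective values.}
A basic point satisfies $\nabla f(x)'x=0$. Since $f$ is quadratic, two basic points satisfy
\[
f(\tilde x)-f(x)=\frac12\sum_j\big(\partial_jf(x)\,\tilde x_j-\partial_jf(\tilde x)\,x_j\big)=\sum_{m=1}^n\Delta_m,
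\]
where $\Delta_m$ collects the variables of level $m$. If the two supports agree in level $m$, then $\Delta_m=0$. By \eqref{gradient} and the table, $|\Delta_m|\le2^{O(n)}\eta^{-m}$ always, and $|\Delta_m|\le2^{O(n)}\eta^m$ if level $m$ is on in neither point.

Suppose $\mathrm{val}(\tilde x)<\mathrm{val}(x)$, and let $m$ be the highest level that is on in exactly one of the points. It is on in $x$, and its proper variable is the same in both points. With $\tilde r_m$ the residual at $\tilde x$,
\[
2\Delta_m=-\eta^{-m}\big(-1-\tfrac12\tilde r_m+\tfrac12\tilde r_m+o(1)\big)=\eta^{-m}(1+o(1)).
\]
Each higher level has the same support in both points or is on in neither. Consequently
\begin{equation}\label{order}
f(\tilde x)-f(x)=\tfrac12\eta^{-m}(1+o(1))>0 .
\end{equation}
The case $m=n$ proves (d). Also, every $\tilde x$ in (c) must satisfy $\mathrm{val}(\tilde x)\ge\mathrm{val}(x^{(N)})$.

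\paragraph{Proof of (c) for $N=2Q$.}
The set $U_N$ contains no $a_m$ from an off level, so these levels are off or primed in $\tilde x$. Since $\mathrm{val}(\tilde x)\ge Q$, all other levels stay on. As $\tilde x\ne x^{(N)}$, exactly one level $m\ge k$ is primed. The decrease in $f$ is
\[
-\Delta_m=\tfrac12\cdot\tfrac32\eta^{-m}\cdot12\eta^{2m}(1+o(1))=9\eta^m(1+o(1)).
\]
This is at least $\eta^k/200$ only for $m=k$. The computation also shows that $f(x^{(2Q+1)})<f(x^{(2Q)})$.

\paragraph{Proof of (c) for $N=2Q+1$.}
The set $U_N$ contains no $z_m^\pm$ from an off level, so these levels are off or idle in $\tilde x$. Since $\mathrm{val}(\tilde x)\ge Q$, the other levels above $k$ stay on. In particular, no level above $k$ is primed.

Suppose level $k$ is not on in $\tilde x$. Then all lower levels stay on. If level $k$ is primed, the supports differ only at levels above $k$ that are on in neither point, and the decrease in $f$ is $o(1)\eta^k$. If it is not primed, then \eqref{priority} gives $\tilde x=x^{(2Q)}$, and $f$ increases. Both cases contradict the hypothesis.

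Hence level $k$ is on in $\tilde x$. This changes the proper variable of level $k-1$ to one outside $U_N$, so level $k-1$ is neither on nor primed. That in turn changes the proper variable of level $k-2$, and so on down to level $1$. No level is primed, and by \eqref{priority} none is idle. Thus $\tilde x=x^{(2Q+2)}$. $\square$

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

We use the data of Section \ref{sec:signal}. Let $\Lambda=2^{O(n^2)}$ bound $T$, $\|A\|$, $\|A^{-1}\|$ (before zero rows are added), $\|c\|$, $B$, $\eta^{-n}$, and the reciprocals of the absolute values of the nonzero entries of all $M_j$ and $\bar M_j$. In the estimates below, each constant hidden in $O(\cdot)$ is bounded by a fixed polynomial in $\Lambda$ whose coefficients depend only on $p$ and $\lambda$. The symbol $o(1)$ now stands for $O(\eps^{1/8})$, and $o(\eps)$ for $\eps\,o(1)$. All smallness requirements are therefore met by a power of two $\eps=2^{-O(n^2)}$. We can then choose $y$ in its ball with $O(n^2)$ bits per entry.

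We use two standard facts. If $g$ is the subgradient of minimal norm, the directional derivative satisfies $F'(\beta;-g)=-\|g\|^2$, and $F'(\beta;h)\ge-\|g\|\|h\|$ for all $h$. Also, for $a\ne0$,
\begin{equation}\label{majorize}
\|a+b\|\le\|a\|+\frac{a'b}{\|a\|}+\frac{\|b\|^2}{2\|a\|} .
\end{equation}
This is Lemma 1 of \citet{Degras2019}; it restates $2\|a\|\|a+b\|\le\|a\|^2+\|a+b\|^2$.

\paragraph{Points of small objective value.}
On an open edge write $v_t=\delta_t/\|\delta_t\|$. On an open spring or gate, $\bar v_t$ is a unit vector, so
\begin{equation}\label{angle}
\|\delta_t\|-\bar v_t'\delta_t=\tfrac12\|\delta_t\|\,\|v_t-\bar v_t\|^2 .
\end{equation}
Suppose $G(\beta)=O(\eps^3)$. The quadratic term gives $\|\beta-\eps\sigma\|\le\|\beta-\eps\sigma\|_H=O(\eps^{3/2})$. Hence every spring is open, and by \eqref{angle} it satisfies
\begin{equation}\label{spring}
\|\delta_t\|=\eps+O(\eps^{3/2}),\qquad v_t=\bar v_t+\eps\phi_t\quad\text{with }\phi_t=O(1).
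\end{equation}

Call a constrained cell \emph{locked} if its four blocks are equal and its $\ell_1$ terms in \eqref{G} vanish. For $\lambda>0$, the second condition means $\bar u_t\in\sgn(\beta_t)$, where $\sgn$ is the subdifferential of $\|\cdot\|_1$.

\begin{lemma}\label{lem:local}
After the first sweep from $\beta=0$, we have $G(\beta)=O(\eps^3)$ and all constrained cells are locked. From then on, block and chain moves leave locked cells locked.
\end{lemma}

\begin{proof}
The subgradients of $G$ with respect to $\beta_t$ are the vectors
\begin{equation}\label{subgradient}
H_t(\beta_t-\beta_t^\circ)+\lambda(u_t-\bar u_t)+(v_{t-1}-\bar v_{t-1})-(v_t-\bar v_t),
\end{equation}
where $u_t\in\sgn(\beta_t)$, $v_0=v_T=0$, and $v$ ranges over the unit ball on closed edges.

We claim that non-spike blocks stay at zero during the first sweep. Assume this has held so far. When a spike $t$ is visited, the candidate $\eps\sigma_t$ makes the terms of $G$ that involve $\beta_t$ sum to $O(\eps^3)$, by \eqref{angle} and because $\bar u_t\in\sgn(\sigma_t)$. The minimizer does at least as well, so its springs satisfy \eqref{spring}. When a non-spike $t$ is visited, choose $u_t=\bar u_t$, and choose $v=\bar v$ on its spring or gate if that edge is closed. Apart from the link, the terms of \eqref{subgradient} then sum to $O(\eps)$. The link is closed and has $\bar v=0$, so its vector $v$ can cancel this sum. By strict convexity the block does not move. This proves the claim and the first assertion.

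No move increases $G$, so \eqref{spring} holds for the rest of the run, with the same constants. The argument just given shows that a block move changes nothing in a locked cell. A chain move cannot merge the cell with a neighbor, since that would close a spring. A chain move on the cell alone keeps its four blocks equal. If $\lambda>0$, its optimality condition reads $4\lambda(u-\bar u_t)=O(\eps)$ for some $u$ in the sign set of the new value. Here $\bar u_t=(0,1,\ldots,1)$. So coordinate $0$ of the new value vanishes, its wire entries are nonnegative, and the cell is still locked.
\end{proof}

\paragraph{Segment-optimal vectors.}
The next two lemmas match these vectors with basic points of the counter.

\begin{lemma}\label{lem:value}
Let $\beta$ be segment-optimal with $G(\beta)=O(\eps^3)$, and let $S$ be its set of open gates. Let $x$ be the basic point that minimizes $f$ over feasible points with support in $S$. Then $G(\beta)=\eps^3(f(x)+o(1))$. Moreover, $\phi_t=\varphi^j(x)+o(1)$ on each spring of cell $j$, and all wire entries of $\beta$ at non-spike points are at least $\eps^2$.
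\end{lemma}

\begin{proof}
Consider $\tilde\beta=\eps\sigma+\eps^2\xi(x)$. Its open edges are springs or gates in $S$, so $G(\beta)\le G(\tilde\beta)$. The quadratic term of $G(\tilde\beta)$ is $O(\eps^4)$, because $\xi(x)$ vanishes at pinned entries. The $\ell_1$ terms vanish by the choice of $B$ and $\bar u$, and the link and gate terms vanish too. On a spring of cell $j$, the increment of $\tilde\beta$ is $\alpha_t\bar v_t+\eps^2\varphi^j(x)$ for a scalar $\alpha_t=\eps+O(\eps^2)$. By \eqref{majorize} and \eqref{force},
\begin{equation}\label{above}
G(\beta)\le\eps^3\big(f(x)+O(\eps)\big).
\end{equation}

For a lower bound we read a vector $\hat x$ off $\beta$. In a constrained cell, let $\eps^2\|M_j\|\hat x_j$ be the norm of the gate increment. In a free cell, let it be the norm of the increment entering the spike minus the norm of the one leaving it. Then $\hat x$ is feasible, with support in $S$. We have the following estimates.
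\begin{itemize}
\item A link has $\|\delta_t\|\le G(\beta)=O(\eps^3)$.
\item A gate has $\|\delta_t\|=O(\eps^{3/2})$, so \eqref{angle} gives $\delta_t=\eps^2\hat x_jM_j+O(\eps^{9/4})$.
\item By \eqref{spring}, a spring at a station has wire part $\eps^2(\rho_t+\phi_t)+O(\eps^{5/2})$.
\item At the spike $t$ of a free cell, $\delta_{t-1}+\delta_t=\eps^2(\hat x_jM_j+\phi_{t-1}+\phi_t)+O(\eps^{5/2})$.
\item Pinned entries of $\beta$ are $O(\eps^{5/2})$. This follows from the $\ell_1$ term if $\lambda>0$ and from the quadratic term if $\lambda=0$.
\end{itemize}
Summing the increments on wire $i$ over the span of row $\ell$ gives
\[
\sqrt{\nu_\ell}\,(A\hat x-c)_\ell+\sum_{\text{springs in the span}}\phi_{t,i}=O(\eps^{1/4}).
\]
Thus $\hat x=O(1)$, and the mean of $\phi_{t,i}$ over the span is $\varphi_i^j(\hat x)+O(\eps^{1/4})$. Keep only the spring terms of $G$, and split each sum of squares into its mean and its deviations from the mean. By \eqref{angle}, \eqref{spring} and \eqref{force},
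\[
\eps^{-3}G(\beta)\ge f(\hat x)+\frac12\sum_j\ \sum_{\text{springs of cell }j}\|\phi_t-\varphi^j(\hat x)\|^2-O(\eps^{1/4}).
\]
Optimality of $x$ gives $f(\hat x)\ge f(x)+\frac12\|A(\hat x-x)\|^2$. Comparison with \eqref{above} yields the value of $G(\beta)$, together with $\hat x=x+o(1)$ and $\phi_t=\varphi^j(x)+o(1)$. Finally, sum the increments from a pinned entry up to a non-spike point $t$. This gives $\beta_{t,i}=\eps^2(\xi_{t,i}(x)+o(1))\ge\eps^2$.
\end{proof}

\begin{lemma}\label{lem:step}
In Lemma \ref{lem:value}, suppose $x=x^{(N)}$. Then $S$ is the support of $x$, and all constrained cells outside $S$ are locked. The subgradient $g$ of minimal norm vanishes outside the cells of the violated variables. If $N<N^*$, the subgradient step lowers $F$ by at least $\eps^3\gamma_N^2/100$.
\end{lemma}

\begin{proof}
Segment-optimality provides multipliers that make \eqref{subgradient} vanish for every $t$. Here $u_t\in\sgn(\beta_t)$ and $v_t=\delta_t/\|\delta_t\|$ on open edges, but $v_t$ is unrestricted on closed edges.

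Fix a maximal interval $I$ of non-spike points, lying in cell $j$. It is bounded by two springs. On $I$, the first term of \eqref{subgradient} is $O(\eps^{3/2})$, and the wire entries of $u_t-\bar u_t$ vanish by Lemma \ref{lem:value}.

If $\lambda>0$, coordinate $0$ of $\beta$ vanishes on $I$. To see this, suppose its maximum over $I$ is positive. Sum coordinate $0$ of \eqref{subgradient} over a maximal subinterval on which the maximum is attained. The lasso terms contribute at least $\lambda$. Each of the two boundary edges contributes $O(\eps)$ if it is a spring and a positive amount otherwise. So the sum is positive, a contradiction. A negative minimum is excluded in the same way. We may therefore set $v_{t,0}=0$ on all edges inside $I$, which already holds on the open ones, and restore the equations with values $u_{t,0}=O(\eps)$.

For both $\lambda>0$ and $\lambda=0$, solving the equations from the left spring onward now gives
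\[
v_t=\bar v_t+\eps\varphi^j(x)+o(\eps)\qquad\text{on the edges inside }I .
\]
Links have $\|v_t\|<1$, so they are closed. By \eqref{force}, gate $j$ has
\[
\|v_t\|=1-\eps\,\partial_jf(x)/\|M_j\|+o(\eps).
\]
By Lemma \ref{lem:counter}(a), this differs from $1$ when $j$ is outside the support of $x$. Such a gate is closed and its cell is locked. Hence $S$ is the support of $x$. Among closed edges, $\|v_t\|>1$ occurs only at violated gates.

Since $v_t$ is fixed on open edges, $\partial F(\beta)$ is a Cartesian product over the fusion chains, and $g$ has minimal norm on each chain. On every chain other than a violated cell, our multipliers are admissible in \eqref{subgradient}. So $g=0$ there.

Now let $N<N^*$ and take $j$ from Lemma \ref{lem:counter}(b). Let $h$ be the unit vector equal to $\frac12(-\bar M_j,-\bar M_j,\bar M_j,\bar M_j)$ on cell $j$ and zero elsewhere. In this direction the link, gate and $\ell_1$ terms of $G$ have derivative zero, and the quadratic term has derivative $O(\eps^{3/2})$. The two springs give
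\[
F'(\beta;h)=-\eps\bar M_j'\varphi^j(x)+o(\eps)\le-\eps\gamma_N/4+o(\eps).
\]
Therefore $\|g\|\ge\eps\gamma_N/5$.

Move a distance $s=\eps^2\gamma_N/10$ in the direction $-g/\|g\|$. Only locked cells move. Their wire entries stay positive, so the $\ell_1$ terms and the terms of closed edges are linear in the distance. The quadratic term has remainder $s^2/2$. By \eqref{majorize} and \eqref{spring}, the springs have total remainder at most $(1+o(1))s^2/(2\eps)$. Thus $F$ falls by at least
\[
s\|g\|-s^2/\eps\ge\eps^3\gamma_N^2/100 .
\]
Exact line search does at least as well.
\end{proof}

\paragraph{Conclusion.}
We show by induction that Lemma \ref{lem:value} associates $x^{(N)}$ with $\beta^{(N)}$. First note that a segment move preserves locked cells. It opens no edge, and its output has the required signs by Lemma \ref{lem:value} and the argument on coordinate $0$ in the proof of Lemma \ref{lem:step}, which does not use the hypothesis $x=x^{(N)}$. Together with Lemma \ref{lem:local}, this shows that only a subgradient step can unlock a cell. In particular, $\beta^{(0)}$ has no open gate and corresponds to $x^{(0)}$.

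Suppose $\beta^{(N)}$ corresponds to $x^{(N)}$, with $N<N^*$. By Lemma \ref{lem:step}, the constrained cells outside $U_N$ are locked, and the subgradient step does not move them. They stay locked up to and including $\beta^{(N+1)}$. So the basic point $\tilde x$ associated with $\beta^{(N+1)}$ has support in $U_N$. By Lemmas \ref{lem:value} and \ref{lem:step},
\begin{equation}\label{decrease}
f(\tilde x)\le f(x^{(N)})-\gamma_N^2/100+o(1)\le f(x^{(N)})-\gamma_N^2/200 .
\end{equation}
Lemma \ref{lem:counter}(c) gives $\tilde x=x^{(N+1)}$. No errors accumulate, since each application of the lemmas uses only the bound on $G$ from the first sweep. At $N=N^*$ no variable is violated, so $g=0$. This proves (i).

The point $x^{(N^*)}$ minimizes $f$ over all feasible points. If its support were contained in $U_N$, then \eqref{decrease} and Lemma \ref{lem:counter}(c) would force $N+1=N^*$. This proves (ii). Part (iii) follows from Lemma \ref{lem:value} and Lemma \ref{lem:counter}(d). $\square$

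\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

Write $F(\beta)=\mathcal L(\beta)+\sum_t\omega_t\|\delta_t\|$, where $\omega_t=\lambda_2w_t$ and the loss $\mathcal L$ has Hessian $H$. Let $\beta^*$ be the minimizer and $E(\beta)=F(\beta)-F(\beta^*)$. The operator $D$ has full row rank, and its singular values lie in $[2\sin(\pi/(2T)),2]\subset[2/T,2]$.

\paragraph{Geometric decrease.}
Let $\beta$ be segment-optimal with $g\ne0$, and let $\beta^+=\beta-\alpha g$ be the result of the line search. Strong convexity along the line gives
\begin{equation}\label{line}
F(\beta^+)\le F(\beta)-\tfrac12\alpha^2\|g\|_H^2 .
\end{equation}
Define $h$ by $\sum_th_t=0$, with $(Dh)_t=-(Dg)_t$ on the closed edges of $\beta$ and $(Dh)_t=0$ on its open edges. Then $\|h\|\le(T/2)\|Dg\|\le T\|g\|$.

The derivative $F'(\beta;b)$ is a linear function of $b$ plus $\sum_{t\text{ closed}}\omega_t\|(Db)_t\|$. By segment-optimality, the linear function vanishes on vectors that are constant on the chains of $\beta$, and $h+g$ is such a vector. Hence $F'(\beta;h)=F'(\beta;-g)=-\|g\|^2$.

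For $s\ge0$, the vector $\beta^++sh$ has increments $-(\alpha+s)(Dg)_t$ on the closed edges of $\beta$, and its other increments are those of $\beta^+$. So it has the same segmentation as $\beta^+$, and
\[
F(\beta^++sh)=F(\beta^+)-s\|g\|^2-s\alpha\,g'Hh+\tfrac12s^2\|h\|_H^2 .
\]
Using \eqref{line} and $-s\alpha\,g'Hh\le\frac12\alpha^2\|g\|_H^2+\frac12s^2\|h\|_H^2$, we obtain
\[
F(\beta^++sh)\le F(\beta)-s\|g\|^2+s^2LT^2\|g\|^2 .
\]
With $s=1/(2LT^2)$, this shows that a corrective run lowers $F$ by at least $\|g\|^2/(4LT^2)$. Strong convexity gives $\|g\|^2\ge2\mu E(\beta)$, and \eqref{contraction} follows.

\paragraph{Proximity.}
Let $\beta$ be segment-optimal, let $\delta^*=D\beta^*$, and let $a^2$ be the sum of $\|\delta_t^*\|^2$ over the closed edges of $\beta$. We claim that
\begin{equation}\label{proximity}
\mu a^2/8\le E(\beta)\le LT^2a^2/8 .
\end{equation}
The first inequality follows from strong convexity and $a\le\|D(\beta-\beta^*)\|\le2\|\beta-\beta^*\|$.

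For the second, take multipliers with $\nabla\mathcal L(\beta)+D'v=0$ and $v_t=\omega_t\delta_t/\|\delta_t\|$ on open edges. Take $v^*$ in the same way for $\beta^*$. Expanding $\mathcal L$ about $\beta$ gives
\[
E(\beta)=\sum_t(v_t-v_t^*)'\delta_t^*-\tfrac12\|\beta-\beta^*\|_H^2 .
\]
On an open edge of $\beta$ the summand is nonpositive, since $\|v_t\|=\omega_t$ and $(v_t^*)'\delta_t^*=\omega_t\|\delta_t^*\|$. Furthermore,
\[
\|v-v^*\|\le(T/2)\|H(\beta-\beta^*)\|\le(T/2)\sqrt L\,\|\beta-\beta^*\|_H .
\]
Hence $E(\beta)\le\max_{z\ge0}\big(aT\sqrt L\,z/2-z^2/2\big)=LT^2a^2/8$.

\paragraph{Counting the steps.}
If $\beta^{(N)}$ is not optimal, then $a>0$. Let $J$ be the largest norm $\|\delta_t^*\|$ over the closed edges of $\beta^{(N)}$. Since $J^2\le a^2\le KJ^2$, inequality \eqref{proximity} places $E(\beta^{(N)})$ in the interval
\[
\big[\mu J^2/8,\ \kappa KT^2\cdot\mu J^2/8\big].
\]
There are at most $K-1$ possible values of $J$. By \eqref{contraction}, each of the corresponding intervals contains at most $1+2\kappa T^2\log(\kappa KT^2)$ of the numbers $E(\beta^{(N)})$. $\square$

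\end{document}
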